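# Most Labels Transfer: Entropic Projection Without Invariance Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees under distribution shift rest on an assumption about the hidden label, such as covariate shift, label shift, or a hypothesis that is accurate in both domains. For a label fixed in advance, some such assumption is necessary. We show that a given shift can make it necessary for only a few labels. Take any source $P$ and target $Q$ on a table with $d$ columns, and let any column $j$ be the label. ① For trees of depth $D$, entropic projection in a random column order estimates the target risk with squared error at most $\frac{D+1}{2}\varphi_j$, and this constant is optimal. ② Here $\varphi_j$ is the Shapley share of column $j$ in the shift. The shares sum to at most $\mathrm{KL}(Q\|P)$, whatever the number of columns. ③ The same projections give a forest whose target squared loss is within $(2D+1)\varphi_j$ of the best tree. We also find the finite-sample minimax rate for trees up to constants. Finally, we characterise the model families for which the error, averaged over labels, can tend to zero. They are exactly those that cannot decode a secret shared among arbitrarily many columns.

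## 1 Introduction

A model is fitted to labeled rows from a source distribution $P$ and deployed on a target distribution $Q$, where the label column is missing. One would like to ① estimate its target risk, ② say which columns account for the shift, and ③ replace it by a better model. Amoukou et al. (2026) approach all three with Entropic Projection Alignment (EPA), which reweights the source to match target moments at the least KL cost.

Their risk bounds follow Ben-David et al. (2010a) and Mansour et al. (2009). They contain the joint error $\lambda$ of the best hypothesis on the two domains, a term that stays large when labels are noisy. Other guarantees assume covariate shift, label shift or sparse joint shift. None of these conditions can be verified without target labels, and without some condition the problem is impossible (Ben-David et al., 2010b).

The impossibility proofs fix the label and then construct the shift. In a table, however, the label is one column among $d$. We fix the shift and ask how many of the columns are impossible as labels. We obtain three answers.

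- **A bound free of the dimension.** For trees of depth $D$, all but $(D+1)\mathrm{KL}(Q\|P)/(2\varepsilon^2)$ labels have their target risk estimated to within $\varepsilon$ (Theorem 3.2). Adaptation obeys a similar bound (Theorem 5.1). In contrast, both EPA and the exact density ratio can fail on every label at once (Example 3.1).
- **The minimax rate.** Take $n$ source rows, $m$ target rows, trees with $s$ leaves and $\mathbb E_P(dQ/dP)^2\le B$. The best possible squared error, averaged over labels, has order $\frac{\log s\,\log B}{d}+\frac Bn+\frac1m$ (Theorem 3.8).
- **A characterisation.** For every model family closed under recoding of columns, one parameter determines the number of columns required, up to a polynomial (Theorem 3.10).

These results do not certify one label named in advance, which no method can do. For a particular label, the bound is in terms of its share $\varphi_j$. Proposition 4.1 shows that this share is small under label shift and latent shift with many informative features.

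**Related Works.** Two earlier ideas are closest to ours. D'Amour et al. (2021) observe, by the chain rule, that overlap leaves little new discriminating information for the average covariate. Chen (2023) analyses synthetic control as online regression, with a guarantee on average over treatment times. For constant models, our upper bounds are close to these arguments. The new difficulty is that each model reads columns that are the labels of other tasks. No single ordering then serves all tasks, and for some models the conclusion is false.

Treating an unobserved variable as exchangeable with observed ones goes back to Altonji et al. (2005). Jin et al. (2024) use a random model of the shift to bound conditional shift by covariate shift. Our shift is arbitrary. Deng et al. (2021) find empirically that accuracy on an auxiliary task predicts target accuracy. Budhathoki et al. (2021) attribute distribution changes with Shapley values. Stavropoulos (2026) notes that reweighting can inflate $\lambda$ and develops a benchmark based on multiaccuracy. We know of no earlier bound on the number of labels for which model evaluation or adaptation can fail.

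## 2 Entropic Projection in Random Order

**Notations.** A row is $Z=(Z_1,\dots,Z_d)$. Each column takes finitely many values, and no bound depends on how many. We write $Rg=\mathbb E_R\,g$, and $R_{-j}$ for the law of the columns other than $j$. Logarithms are natural unless marked, and $C$ denotes absolute constants.

In *task $j$*, column $j$ is the label and the learner sees $P$ and $Q_{-j}$. Each task has a model $f_j$ of the other columns and a loss $g_j(z)=\mathcal L_j(f_j(z_{-j}),z_j)\in[0,1]$. The goal is to estimate $Qg_j$. All $d$ models are known in every task. For instance, they may come from one training pipeline run on a separate source split.

Trees are binary, and each node tests an arbitrary predicate of one column.

**Definition 2.1 (EPA on a set of columns).** Let $\Phi$ be a finite list of functions. Each has a *scope*, a set containing the columns on which it depends. For $S\subseteq[d]$, let $M_S$ minimise $\mathrm{KL}(R\|P)$ subject to
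$$R\psi=Q\psi\quad\text{for all }\psi\in\Phi\text{ with scope contained in }S.$$
Let $K(S)\in[0,\infty]$ be the minimum value.

The function $K$ is nondecreasing, with $K(\emptyset)=0$ and $K([d])\le\mathrm{KL}(Q\|P)$. When $j\notin S$, the projection $M_S$ can be computed in task $j$.

A *cell statistic* for task $j$ is a function $g(z)=\sum_A \mathbf 1_A(z)\,v_A(z_j)$. Here the cells $A$ partition the set of rows, and $\mathbf 1_A$ depends only on a set of columns $V(A)\not\ni j$. The loss of a tree is an example, with the leaves as cells. We say that $\Phi$ *covers* $g$ if it contains each $\mathbf 1_A$ with scope $V(A)$ and each $\mathbf 1_Av_A$ with scope $V(A)\cup\{j\}$.

**Definition 2.2 (Shuffled EPA and shares).** Order the columns uniformly at random, and let $S_j$ be the set of columns before $j$. For a cell statistic $g$, put
$$\hat\theta_j(g)=\sum_A\mathbb E\big[M_{S_j}(\mathbf 1_Av_A)\ \big|\ V(A)\subseteq S_j\big].$$
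The *share* of column $j$ is its Shapley value in the game $K$:
$$\varphi_j=\mathbb E\big[K(S_j\cup\{j\})-K(S_j)\big].$$

Thus each leaf is evaluated under a projection that matches the columns on its path and a random subset of the others. Covering all $d$ losses takes two moments per leaf. The moments that help in task $j$ include the errors of the models that predict the *other* columns.

## 3 Estimating Model Performance

The question of this section is:

> *For one pair $P,Q$, how many tasks can have a target risk that cannot be estimated?*

It is tempting to match every observed column as accurately as possible. This can fail in all $d$ tasks.

**Example 3.1 (Exact weighting fails for every label).** Let $d=2k+1$ and $p=k/d$. Let $P$ be uniform on the rows in $\{0,1\}^d$ with $k$ or $k+1$ ones. Let $Q$ be uniform on those with $k+1$ ones, so that $Q\le2P$. Every model predicts $0$, and $g_j=Z_j$.

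Put $T=\sum_{i\ne j}Z_i-k$. Then $\mathbb E_P[Z_j\mid Z_{-j}]=(1-T)/2$ and $QT=p$. Hence any reweighting by a function of the features that matches their means returns $(1-p)/2$. The true risk is $1-p$, so the error exceeds $1/4$ for every $j$. This applies to EPA and to the exact density ratio of the features.

Random order removes this failure.

**Theorem 3.2 (Sharp bound for trees).** Let $f_1,\dots,f_d$ be trees of depth at most $D$, let $\Phi$ cover their losses, and suppose $K([d])<\infty$. Then for every $j$,
$$\big(\hat\theta_j(g_j)-Qg_j\big)^2\le\frac{D+1}{2}\,\varphi_j ,$$
and therefore
$$\sum_{j=1}^d\big(\hat\theta_j(g_j)-Qg_j\big)^2\le\frac{D+1}{2}\,\mathrm{KL}(Q\|P).\tag{1}$$
For every $D$, no estimator satisfies (1) with a smaller constant for all trees and all $P,Q$.

The upper bound is proved in Appendix A and its optimality in Appendix D. In Example 3.1, symmetry gives an error of at most $\sqrt{\log 2/(2d)}$ in every task.

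The divergence in (1) is not observed. It can be replaced by the cost $K([d]\setminus\{j\})$, which task $j$ computes for itself. No overlap assumption is then needed.

**Corollary 3.3 (Observable form).** Let $P,Q$ be arbitrary, with trees and $\Phi$ as above. For $\kappa\ge0$, let $J=\{j:K([d]\setminus\{j\})\le\kappa\}$. Then
$$\sum_{j\in J}\big(\hat\theta_j(g_j)-Qg_j\big)^2\le\frac{D+1}{2}(\kappa+2).$$

If $P$ is the empirical law of $n$ rows, every finite value of $K$ is at most $\log n$. So for *any two tables*, at most $(D+1)(\log n+2)/(2\varepsilon^2)$ tasks have both feasible moment constraints and an error above $\varepsilon$.

### 3.1 Finite Samples

We now observe $n$ i.i.d. source rows and, independently, $m$ i.i.d. target rows with empirical law $\hat Q$. Exact matching may be infeasible, so we use a penalty. We also move beyond trees of bounded depth.

**Definition 3.4 (Maskable loss).** Let $S\subseteq[d]\setminus\{j\}$ contain each column independently with probability $1-\rho$. A function $g$ is *$(\rho,L,\beta)$-maskable for task $j$* if there are functions $g^S$, depending only on the columns in $S\cup\{j\}$, such that for all rows $z$,
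$$|g^S(z)|\le L\quad\text{and}\quad|\mathbb E_S\,g^S(z)-g(z)|\le\beta .$$

The expected loss of any model run with input dropout at rate $\rho$ is $(\rho,1,0)$-maskable. Trees are maskable without dropout, at any depth.

**Lemma 3.5.** A $[0,1]$-valued loss of a tree with at most $s$ leaves is $(\rho,e,0)$-maskable, with $\rho=1/(2\lfloor\log_2s\rfloor+2)$.

The proof, in Appendix B, uses the inversion of erasure noise from population recovery (Dvir et al., 2012).

For each task $i$, fix a set $\mathcal G_i$ of at most $N$ functions that are $(\rho,L,\beta)$-maskable for that task. Estimation needs only $\mathcal G_i=\{g_i\}$. We identify a probability vector $w$ on the source rows with the weighted empirical law, and write $u$ for the uniform vector.

**Definition 3.6 (Masked EPA).** In task $j$, form a set $H$ containing $j$ and each other column independently with probability $\rho$. Order $H$ uniformly at random and put $S=[d]\setminus H$. For $i\in H$, let
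$$e_i(w)=\max_{g\in\mathcal G_i}\big|wg^S-\hat Qg^S\big|.$$
Compute
$$w^j=\arg\min_w\ \mathrm{KL}(w\|u)+\frac1{2L^2}\sum_{i\in H\text{ before }j}e_i(w)^2 .$$
For $g\in\mathcal G_j$, return $\tilde\theta_j(g)=\mathbb E[w^jg^S]$, averaging over $H$ and its order.

For $i\ne j$, the quantity $e_i$ reads only the columns in $S\cup\{i\}$. So the target label is never used.

**Theorem 3.7 (Finite-sample bound).** If $Q\ll P$ and $\mathbb E_P(dQ/dP)^2\le B$, then
$$\frac1d\sum_{j=1}^d\mathbb E\max_{g\in\mathcal G_j}\big(\tilde\theta_j(g)-Qg\big)^2\le2\beta^2+CL^2\left[\frac{\mathrm{KL}(Q\|P)}{\rho d}+\log(2N)\Big(\frac Bn+\frac1m\Big)\right].$$

The proof is in Appendix C. For trees, no term can be improved.

**Theorem 3.8 (Minimax rate).** Let $d,s,B\ge2$. Up to absolute constants,
$$\sup_{\substack{\text{losses of trees}\\ \text{with}\ \le s\text{ leaves}}}\ \inf_{\text{estimators}}\ \sup_{\mathbb E_P(dQ/dP)^2\le B}\ \frac1d\sum_{j=1}^d\mathbb E\big(\theta_j^{\rm est}-Qg_j\big)^2\ \asymp\ \min\Big\{1,\ \frac{\log s\,\log B}{d}+\frac Bn+\frac1m\Big\}.$$

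The proof is in Appendix D. The last two terms are the usual cost of importance weighting. The first is the entire cost of dropping all invariance assumptions.

### 3.2 Which Models Can Be Evaluated?

Let $\mathcal F$ be a family of $[0,1]$-valued functions of finitely many finite-valued arguments. Call it *closed under recoding* if $f\in\mathcal F$ implies that
$$z\mapsto f\big(\psi_1(z_{i_1}),\dots,\psi_k(z_{i_k})\big)$$
is in $\mathcal F$, for any columns, any indices (repeats allowed) and any maps $\psi_1,\dots,\psi_k$. In this subsection, task $j$ has a model $f_j\in\mathcal F$, a binary label $y_j=y_j(Z_j)$ and the loss $|f_j-y_j|$.

**Definition 3.9 (Sharing number).** Let $0<\varepsilon\le1/2$. A function $f$ of $r$ arguments *decodes an $\varepsilon$-secret* if there are laws $\mu_0,\mu_1$ with
$$\mu_1f-\mu_0f\ge2\varepsilon\quad\text{and}\quad\sum_{i=1}^r\mathrm{TV}\big((\mu_0)_{-i},(\mu_1)_{-i}\big)\le\frac\varepsilon r .$$
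Let $r_\varepsilon(\mathcal F)$ be the supremum of $r$ over such $f\in\mathcal F$, or $0$ if there is none.

In words, $f$ can tell the two laws apart, although removing any one argument makes them almost identical.

**Theorem 3.10 (Secret sharing is the only obstruction).** Let $\mathcal F$ be closed under recoding.

(a) Suppose $2\le d\le r_\varepsilon+1$. There are models in $\mathcal F$ and a source $P$ such that every estimator, even given $P$ and $Q_{-j}$ exactly, has average squared error at least $\varepsilon^2/32$ for some $Q\le2P$.

(b) Suppose $r=r_\varepsilon+1$ is finite. Then the loss of every model in $\mathcal F$ is $(1/r,\,3r^2/\varepsilon,\,\varepsilon)$-maskable. For every $d$, Masked EPA has average squared error at most
$$2\varepsilon^2+\frac{Cr^4}{\varepsilon^2}\Big(\frac{r\,\mathrm{KL}(Q\|P)}d+\frac Bn+\frac1m\Big).$$

Consequently, for fixed $B\ge2$, the minimax average error tends to zero as $d,n,m\to\infty$ if and only if $r_\varepsilon(\mathcal F)<\infty$ for every $\varepsilon$.

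The proof is in Appendix E. Part (b) uses a duality between indistinguishability and approximation, in the spirit of Bogdanov et al. (2016).

**Example 3.11.** An average of trees with at most $s$ leaves each satisfies the conclusion of Lemma 3.5, however many trees it has. The reason is that $|f-y|$ is affine in $f$ for binary $y$.

Next take a 1-Lipschitz link of an additive score whose terms have total range at most $V$. Replacing masked columns by fixed values shows that its loss is $(\rho,1,\rho V)$-maskable for every $\rho$. Both families therefore have finite sharing numbers.

Hard thresholds of additive scores do not. Let $f=\mathbf 1\{x_1+\dots+x_r\ge1\}$. Under $\mu_v$, draw $x_1,\dots,x_{r-1}$ independently and uniformly from $\{1,\dots,2r^2\}$, and choose $x_r$ to make the sum equal to $v$. Then $\mu_1f-\mu_0f=1$, and each total variation distance is at most $1/(2r^2)$. Hence $r_{1/2}=\infty$.

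## 4 Explaining Model Performance

The shares are nonnegative and sum to $K([d])$, so they divide the cost of alignment among the columns. By Theorem 3.2, this attribution also controls estimation. Only columns with $\varphi_j>2\varepsilon^2/(D+1)$ can be misjudged by more than $\varepsilon$. Their number is bounded independently of $d$, even if every column has shifted.

Computing $\varphi_j$ requires column $j$ on the target. In task $j$, smallness of the share is therefore an assumption. It holds for the actual label in the following setting, which includes label shift as the case $U=Z_j$.

**Proposition 4.1 (Latent shift).** Suppose $P$ and $Q$ differ only in the law of a finite-valued latent variable $U$. Let $\omega(U)>0$ be its density ratio, and let $K_0=\mathrm{KL}(Q_U\|P_U)$.

Suppose that $t\ge1$ columns other than $j$ are independent given $U$. For each such column $i$, suppose there is a function $\psi_i(Z_i)$ with $\mathbb E[\psi_i\mid U]=\log\omega(U)$ and range of length at most $R$. Assume it is an affine combination of members of $\Phi$ with scope $\{i\}$. Then
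$$\varphi_j\le\frac{K_0+R^2(1+\log t)/8}{t+1}.$$

The proof is in Appendix F. For a binary $U$, such a $\psi_i$ exists whenever $\Phi$ contains a histogram bin of column $i$ whose probability depends on $U$. The estimator needs to know neither $U$ nor which columns are informative.

**Remark 4.2.** One may shuffle only a set $J$ of columns and place all others first. The proof of Theorem 3.2 is unchanged. The shares in $J$ then sum to $K([d])-K([d]\setminus J)$, and $D$ counts only the columns of $J$ on a path. Taking $J=\{j\}$ recovers ordinary EPA.

## 5 Improving Model Performance

For squared loss, the excess risk is linear in the share. Let $Z_j\in[0,1]$, and let $\mathcal C_j$ be a finite class of $[0,1]$-valued trees of depth at most $D$ for task $j$. For $h,h'\in\mathcal C_j$, the function $Z_j(h-h')$ is a cell statistic whose cells are intersections of a leaf of $h$ with a leaf of $h'$. Write $\epsilon_Q(h)=Q(h-Z_j)^2$.

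**Theorem 5.1 (Adaptation).** Suppose $\Phi$ covers these statistics and $K([d])<\infty$. In task $j$ one can compute a convex combination $\bar h_j$ of trees in $\mathcal C_j$ such that
$$\epsilon_Q(\bar h_j)\le\min_{h\in\mathcal C_j}\epsilon_Q(h)+(2D+1)\varphi_j .$$
The excess risks therefore sum to at most $(2D+1)\mathrm{KL}(Q\|P)$. No learner can guarantee a constant below $(D+1)/2$ in this sum.

The construction is a form of Q-aggregation (Dai et al., 2012) and is given in Appendix G. The lower bound is in Appendix D. If $\mathcal C_j$ contains the deployed tree, the theorem also limits the harm that adaptation can do.

Finite samples and general losses follow from Theorem 3.7, because minimising estimated risks costs at most twice the largest estimation error.

**Corollary 5.2.** Let each $\mathcal C_j$ contain at most $N$ trees with at most $s$ leaves, and take any losses in $[0,1]$. Let $\hat h_j$ minimise the Masked EPA estimate over $\mathcal C_j$, and let $\mathcal E_j$ be its excess target risk over the best tree in $\mathcal C_j$. Then
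$$\frac1d\sum_j\mathbb E\,\mathcal E_j^2\le C\left[\frac{\log(2s)\,\mathrm{KL}(Q\|P)}d+\log(2N)\Big(\frac Bn+\frac1m\Big)\right].$$

For a fixed label, agnostic adaptation can require a sample size growing with the size of the feature space, even under covariate shift with a bounded density ratio (Ben-David and Urner, 2012). Corollary 5.2 shows that this difficulty also affects only a small fraction of the labels when $d$ is large.

## 6 Complexity Analysis

For estimation, one draw of Masked EPA solves a convex program with fewer than $d$ penalised moments. As in EPA, the solution is an exponential tilt of the source rows. A masked tree loss takes $O(s^2)$ operations per row (Appendix B). Replacing the average in Definition 3.6 by $T$ independent draws adds at most $L^2/T$ to the mean squared error. Estimation for trees therefore runs in polynomial time.

The adaptation procedures optimise over a class of trees, and we make no efficiency claim for them.

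## 7 Conclusion

A shift of bounded divergence can defeat tree models on only a bounded number of labels. Entropic projection in random order attains the optimal total squared error, and Shapley shares say where that error can fall. For general model families, the guarantee fails exactly when the models can decode secrets shared among arbitrarily many columns.

Two questions remain. The bounds in Theorem 3.10 match only up to a polynomial. It is also an empirical question how small the share of the real label is in deployed systems.

# Supplementary Materials

## A Proofs of Theorem 3.2 and Corollary 3.3

We use two standard facts. The first is the Pythagorean inequality (Csiszár, 1975). If $M$ minimises $\mathrm{KL}(\cdot\|P)$ over a convex set, then $\mathrm{KL}(R\|P)\ge\mathrm{KL}(R\|M)+\mathrm{KL}(M\|P)$ for every $R$ in that set. Hence
$$\mathrm{KL}(M_{S'}\|M_S)\le K(S')-K(S)\quad\text{when }S\subseteq S'\text{ and }K(S')<\infty.\tag{2}$$

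The second is a weighted Pinsker inequality. For any function $h$ and $M'\ll M$,
$$(M'h-Mh)^2\le2\,\mathrm{KL}(M'\|M)\,\frac{M'h^2+2Mh^2}{3}.\tag{3}$$
To obtain it, put $x=dM'/dM$ in the inequality $(x-1)^2\le\frac23(x+2)(x\log x-x+1)$ (Tsybakov, 2009, proof of Lemma 2.5) and apply Cauchy–Schwarz.

Write $\Delta_j=K(S_j\cup\{j\})-K(S_j)\in[0,\infty]$.

**Lemma A.1.** Suppose $K([d]\setminus\{j\})<\infty$ and $\Phi$ covers the cell statistic $g$. Let $v_A$ take values in an interval of length $\ell_A$, and put $n_A=|V(A)|+1$. Then
$$\big(\hat\theta_j(g)-Qg\big)^2\le\frac12\,\mathbb E\min\{\Delta_j,2\}\,\sum_An_A\,\ell_A^2\,Q(A).$$

*Proof.* Let $I_A$ be the indicator of $V(A)\subseteq S_j$. This event says that $j$ is last among $n_A$ columns, so $\mathbb EI_A=1/n_A$. Let $c_A$ be the midpoint of the interval for $v_A$, and define
$$h=\sum_An_AI_A\mathbf 1_A(v_A-c_A),\qquad b=\frac12\sum_An_AI_A\ell_A\mathbf 1_A .$$
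Then $|h|\le b$. Put $M=M_{S_j}$. When $I_A=1$ we have $M(A)=Q(A)$, so the constants $c_A$ cancel and
$$\hat\theta_j(g)-Qg=\mathbb E\,[Mh-Qh].$$

The cells are disjoint, so both $b$ and $b^2$ are linear combinations of indicators with scope in $S_j$. Thus $Mb=Qb$ and $Mb^2=Qb^2$.

If $\Delta_j<\infty$, let $M'=M_{S_j\cup\{j\}}$. Then $M'h=Qh$ and $M'b^2=Qb^2$. By (2) and (3),
$$(Mh-Qh)^2\le2\Delta_j\,Qb^2 .$$
In all cases $|Mh-Qh|\le2Qb$, so $(Mh-Qh)^2\le4Qb^2$. Together,
$$|Mh-Qh|\le\sqrt{2\min\{\Delta_j,2\}\,Qb^2}.$$
Take expectations over the order and apply Cauchy–Schwarz. The claim follows from $\mathbb E\,Qb^2=\frac14\sum_An_A\ell_A^2Q(A)$. ∎

*Upper bound in Theorem 3.2.* For $g_j$ we have $n_A\le D+1$ and $\ell_A\le1$. This gives the bound for each $j$. In every order the increments $\Delta_j$ sum to $K([d])\le\mathrm{KL}(Q\|P)$, which gives (1). ∎

*Proof of Corollary 3.3.* Assume $J$ is nonempty. Fix an order, and let $j^*$ be the last element of $J$. The increments of the columns before $j^*$ are nonnegative and sum to $K(S_{j^*})\le K([d]\setminus\{j^*\})\le\kappa$. Hence $\sum_{j\in J}\min\{\Delta_j,2\}\le\kappa+2$. Sum Lemma A.1 over $J$. ∎

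## B Proof of Lemma 3.5

Let $q=\lfloor\log_2s\rfloor$. At each node, call the child with fewer leaves *light* and the other *heavy*, breaking ties arbitrarily. Every path takes at most $q$ light steps.

For a bit vector $x$ indexed by the feature columns, let $G(z,x)$ be the loss when every test of a column with $x_i=0$ moves to the heavy child. Extend $G$ multilinearly in $x$, and set
$$g^S(z)=G\Big(z,\frac{\mathbf 1_S}{1-\rho}\Big).$$
When $x_i=0$, the extension does not depend on $z_i$. So $g^S$ reads only $S\cup\{j\}$. By independence and multilinearity, $\mathbb E_Sg^S(z)=G(z,\mathbf 1)=g(z)$.

It remains to bound $g^S$. Fix $z$. On bit vectors, $G(z,\cdot)$ is computed by the following decision tree. Walk down the model. If $z_i$ leads to the heavy child, move there. Otherwise read $x_i$, unless it has already been read, and take the light child exactly when $x_i=1$.

Each path of this bit tree reads distinct bits and receives at most $q$ answers equal to $1$. The multilinear extension is therefore a sum over its paths. Each term is a value in $[0,1]$ times a product of factors $x_i$ or $1-x_i$.

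We claim that the absolute values of these products sum to at most $(1-2\rho)^{-q}$ when all $x_i\in\{0,1/(1-\rho)\}$. We argue by induction on the bit tree, for all $q$ at once and fixed $\rho$. A single leaf has sum $1$. If the root has $x_i=0$, only its $0$-subtree contributes. Otherwise the sum is at most
$$\frac{1}{1-\rho}(1-2\rho)^{-(q-1)}+\frac{\rho}{1-\rho}(1-2\rho)^{-q}=(1-2\rho)^{-q}.$$
For $q\ge1$ and $\rho=1/(2q+2)$, this equals $(1+1/q)^q\le e$. For $q=0$ the model is constant, and we take $g^S=g$. ∎

To evaluate $g^S$, note that the indicator of reaching a given leaf is a product, over the columns on its path, of factors affine in $x_i$. Summing over leaves takes $O(s^2)$ operations.

## C Proof of Theorem 3.7

For the analysis, regard the target sample as having all $d$ columns. Let $H$ contain each column independently with probability $\rho$, in a uniformly random order. Conditionally on $j\in H$, this is the randomisation used in task $j$.

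**Step 1: a deterministic inequality.** Fix the data and the ordered set $H=(i_1,\dots,i_k)$. Put
$$J_t(w)=\mathrm{KL}(w\|u)+\frac1{2L^2}\sum_{a\le t}e_{i_a}(w)^2 .$$
For $j=i_t$, the vector $w^j$ minimises $J_{t-1}$. The functions $e_i^2$ are convex, and $\mathrm{KL}(\cdot\|u)$ is 1-strongly convex in $\ell_1$. So for every $w$,
$$J_{t-1}(w)\ge\min J_{t-1}+\tfrac12\|w-w^j\|_1^2 .$$
Since $e_j$ is $L$-Lipschitz in $\ell_1$,
$$e_j(w^j)^2\le2e_j(w)^2+2L^2\|w-w^j\|_1^2\le4L^2\big(J_t(w)-\min J_{t-1}\big).$$
Minimise over $w$ and sum over $t$, using $\min J_0=0$. For every probability vector $W$,
$$\sum_{j\in H}e_j(w^j)^2\le4L^2\,\mathrm{KL}(W\|u)+2\sum_{j\in H}e_j(W)^2 .$$
Write $\mathbb E_j$ for expectation over the ordered set $H$ given $j\in H$. Averaging over $H$ and dividing by $\rho d$ gives
$$\frac1d\sum_j\mathbb E_j\,e_j(w^j)^2\le\frac{4L^2}{\rho d}\mathrm{KL}(W\|u)+\frac2d\sum_j\mathbb E_j\,e_j(W)^2 .\tag{4}$$

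**Step 2: the comparison weights.** Let $\omega_a$ be the value of $dQ/dP$ at source row $Z^{(a)}$, and let $\bar\omega$ be the mean of these values. By Chebyshev's inequality, the event $E=\{\bar\omega\ge1/2\}$ fails with probability at most $4B/n$.

On $E$, take $W_a=\omega_a/(n\bar\omega)$. Since $\bar\omega\log\bar\omega\ge\bar\omega-1$,
$$\bar\omega\,\mathrm{KL}(W\|u)\le\frac1n\sum_a(\omega_a\log\omega_a-\omega_a+1).$$
Each summand is nonnegative with mean $\mathrm{KL}(Q\|P)$. Thus
$$\mathbb E[\mathbf 1_E\,\mathrm{KL}(W\|u)]\le2\,\mathrm{KL}(Q\|P).$$

**Step 3: sampling errors.** Nemirovski's inequality (Dümbgen et al., 2010) states that independent centred vectors $\xi_a\in\mathbb R^N$ satisfy
$$\mathbb E\Big\|\sum_a\xi_a\Big\|_\infty^2\le C\log(2N)\sum_a\mathbb E\|\xi_a\|_\infty^2 .$$
Fix $H$ and $j\in H$. We have
$$Wg^S-Qg^S=\frac1{n\bar\omega}\sum_a\omega_a\big(g^S(Z^{(a)})-Qg^S\big),$$
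with independent centred summands bounded by $2L\omega_a$. Hence
$$\mathbb E\Big[\mathbf 1_E\max_{g\in\mathcal G_j}(Wg^S-Qg^S)^2\Big]\le CL^2\log(2N)\frac Bn .$$
Similarly, $\zeta_j=\max_{g\in\mathcal G_j}|\hat Qg^S-Qg^S|$ satisfies $\mathbb E\zeta_j^2\le CL^2\log(2N)/m$. By the triangle inequality, these two estimates bound $\mathbb E[\mathbf 1_E\,e_j(W)^2]$.

Use (4) on $E$, and the bound $e_j\le2L$ off $E$. This yields
$$\frac1d\sum_j\mathbb E\,\mathbb E_j\,e_j(w^j)^2\le CL^2\left[\frac{\mathrm{KL}(Q\|P)}{\rho d}+\log(2N)\Big(\frac Bn+\frac1m\Big)\right].$$
Finally, maskability gives
$$\max_{g\in\mathcal G_j}|\tilde\theta_j(g)-Qg|\le\beta+\mathbb E_j\big[e_j(w^j)+\zeta_j\big].$$
Square, apply Jensen's inequality, and average over $j$ and the data. ∎

## D Lower Bounds for Trees and Proof of Theorem 3.8

**The block construction.** Let $P$ be uniform on $\{\pm1\}^d$. Choose $k$ disjoint blocks of $r$ columns, and let $\chi_b$ be the product of the columns in block $b$. For $a\in(0,1]$ and $\sigma\in\{\pm1\}^k$, define
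$$\frac{dQ_\sigma}{dP}=\prod_{b=1}^k(1+a\sigma_b\chi_b).$$
The second moment of this ratio is $(1+a^2)^k$. Also,
$$\mathrm{KL}(Q_\sigma\|P)=k\sum_{i\ge1}\frac{a^{2i}}{2i(2i-1)}\le\frac{ka^2}{2}(1+a^2).$$

For $j$ in block $b$, let $f_j$ be the product of the other columns in that block. It is a tree of depth $r-1$ with $2^{r-1}$ leaves. Its 0–1 risk is $(1-a\sigma_b)/2$, whereas $(Q_\sigma)_{-j}$ does not depend on $\sigma_b$. For uniformly random $\sigma$, every estimator therefore has mean squared error at least $a^2/4$ in task $j$.

*Optimality in Theorem 3.2.* Take $r=D+1$ and $d=kr$. For some $\sigma$, the total mean squared error is at least
$$\frac{kra^2}{4}\ge\frac{D+1}{2(1+a^2)}\,\mathrm{KL}(Q_\sigma\|P).$$
Let $a\to0$. ∎

*Lower bound in Theorem 5.1.* Recode the label as $(1+Z_j)/2$, and let $\mathcal C_j=\{(1\pm af_j)/2\}$. The target regression function is $(1+a\sigma_bf_j)/2$. A predictor that does not depend on $\sigma_b$ has excess squared loss at least $a^2/4$ on average over that sign. The same computation applies. ∎

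*Proof of Theorem 3.8.* For the upper bound, combine Lemma 3.5 and Theorem 3.7 with $N=1$. Use $\mathrm{KL}(Q\|P)\le\log B$, and clip the estimate to $[0,1]$.

For the lower bound, it suffices to obtain each of the three terms separately, truncated at a constant. All losses below are 0–1 losses, and unspecified models are constant.

*First term.* Use the block construction with
$$r=\min\{d,\lfloor\log_2s\rfloor+1\},\qquad k=\lfloor d/r\rfloor,\qquad a^2=\min\{1,(\log B)/k\}.$$
Then $(1+a^2)^k\le B$, and the blocks contain at least $d/2$ columns. The average error is at least $\frac18\min\{1,r\log B/d\}$. If $r=d$, this is bounded below by a positive constant. Otherwise $r\ge\log_2s$.

For the other terms we use Le Cam's two-point bound. If two data laws have KL divergence at most $1/2$ and their risks differ by $a$, the two mean squared errors average at least $a^2/8$. We also use that, for $a\le1/2$, signs with means $a$ and $-a$ have KL divergence at most $3a^2$.

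*Second term.* Let $P(Z_1=1)=1/B$. Given $Z_1=1$, let the other columns be independent signs with means $a\sigma_j$. Given $Z_1=-1$, let them be uniform. Take $Q=P(\cdot\mid Z_1=1)$, whose ratio has second moment $B$, and take $f_j\equiv1$.

For $j\ge2$, flipping $\sigma_j$ changes the risk by $a$. It leaves the target data of task $j$ unchanged in law, and changes the law of the source sample by KL divergence at most $3na^2/B$. Choose $a^2=\min\{1/4,B/(6n)\}$ and average over $\sigma$.

*Third term.* Let $Z_j\equiv1$ and $f_j=Z_1$ for $j\ge2$. Let $Z_1$ have mean $0$ under $P$ and mean $\pm a$ under $Q$. The second moment of the ratio is $1+a^2\le B$, and the two risks differ by $a$. Choose $a^2=1/(6m)$. ∎

## E Proof of Theorem 3.10

**Part (a).** Some $f\in\mathcal F$ with at least $d-1$ arguments decodes an $\varepsilon$-secret. Merge its arguments into exactly $d-1$ nonempty groups. The resulting function is in $\mathcal F$. Removing a group removes at least one original argument, so the total variation distances now sum to at most $\eta=\varepsilon/(d-1)$.

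*Step 1: two targets that are hard to distinguish in every task.* For $t\in\{0,1\}$, define $Q^t$ as follows. Draw independent fair bits $y_1,\dots,y_d$. Given these, draw independent vectors
$$X^i=(X^i_1,\dots,X^i_{d-1})\sim\mu_{y_i\oplus t},\qquad i=1,\dots,d.$$
Column $j$ stores $y_j$ and the entries $X^i_{(j-i)\bmod d}$ for $i\ne j$. The model $f_j=f(X^j)$ reads one entry from each other column, so it belongs to $\mathcal F$. Its loss is $g_j=y_j+(1-2y_j)f_j$, and
$$Q^1g_j-Q^0g_j=\mu_1f-\mu_0f\ge2\varepsilon .$$

Now remove column $j$ and condition on $(y_i)_{i\ne j}$. The visible parts of the vectors $X^i$ are independent. The vector $X^j$ has law $(\mu_0+\mu_1)/2$ for both values of $t$. Every other $X^i$ has lost one entry, and each position $1,\dots,d-1$ is lost for exactly one $i$. Therefore
$$\mathrm{TV}(Q^0_{-j},Q^1_{-j})\le\eta .$$

*Step 2: exact indistinguishability.* Write $Q^0_{-j}-Q^1_{-j}=\delta(\pi^+-\pi^-)$, where $\pi^\pm$ are probability laws and $\delta\le\eta$. Extend $\pi^-$ and $(\delta/\eta)\pi^++(1-\delta/\eta)\pi^-$ arbitrarily to laws $\nu_j^0$ and $\nu_j^1$ on full rows. Then
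$$(Q^0+\eta\nu_j^0)_{-j}=(Q^1+\eta\nu_j^1)_{-j}.$$
For $\xi\in\{0,1\}^d$, put
$$Q_{t,\xi}=\frac{Q^t+\eta\sum_i\nu_i^{\xi_i}}{1+\eta d}.$$
Let $P$ be the average of these laws over uniformly random $(t,\xi)$. Comparing terms shows that $Q_{t,\xi}\le2P$.

Fix $j$ and $(\xi_i)_{i\ne j}$. The choices $(t,\xi_j)=(0,0)$ and $(1,1)$ give the same data in task $j$. Since $\eta\le\varepsilon$ and $\eta d\le2\varepsilon\le1$, their risks differ by at least
$$\frac{2\varepsilon-\eta}{1+\eta d}\ge\frac\varepsilon2 .$$
Each choice has conditional probability $1/4$. The mean squared error in task $j$ is thus at least $\frac14\cdot\frac12(\varepsilon/2)^2=\varepsilon^2/32$. Average over $j$, and take the worst $(t,\xi)$. ∎

**Part (b).** Fix a model $f\in\mathcal F$ and an assignment of its columns to $r$ blocks, some possibly empty. Viewed as a function of the blocks, $f$ is in $\mathcal F$. Since $r>r_\varepsilon$, it decodes no $\varepsilon$-secret.

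Let $\Lambda=r/(2\varepsilon)$. Let $p_b$ range over functions bounded by $\Lambda$ that do not depend on block $b$. The oscillation of a function $F$ is $\max F-\min F=\max_{\mu_0,\mu_1}(\mu_1-\mu_0)F$. By the minimax theorem,
$$\min_{p_1,\dots,p_r}\operatorname{osc}\Big(f-\sum_bp_b\Big)=\max_{\mu_0,\mu_1}\Big[\mu_1f-\mu_0f-2\Lambda\sum_b\mathrm{TV}\big((\mu_0)_{-b},(\mu_1)_{-b}\big)\Big].$$
If the distances sum to more than $\varepsilon/r$, the bracket is negative. Otherwise $\mu_1f-\mu_0f<2\varepsilon$. So there are functions $p_b$ and a constant $c$ with
$$\Big\|f-c-\sum_bp_b\Big\|_\infty\le\varepsilon,\qquad|c|\le1+\varepsilon+r\Lambda .$$

Now assign the columns to blocks independently and uniformly, and pick $b$ uniformly. The set $S$ of feature columns outside block $b$ contains each one independently with probability $1-1/r$. Define
$$f^S=\mathbb E[c+rp_b\mid S].$$
This function reads only $S$. It is bounded by $1+\varepsilon+r^2/\varepsilon$, and its mean over $S$ is within $\varepsilon$ of $f$ at every row.

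Put $g^S=y_j+(1-2y_j)f^S$. Since $r^2/\varepsilon\ge2$, we have $|g^S|\le2+\varepsilon+r^2/\varepsilon\le3r^2/\varepsilon$. This proves maskability, and Theorem 3.7 gives the error bound. ∎

For the final assertion, suppose $r_\varepsilon=\infty$ for some $\varepsilon$. Then (a) applies for every $d$, and $Q\le2P$ implies $\mathbb E_P(dQ/dP)^2\le2$. Otherwise apply (b) with $\mathrm{KL}(Q\|P)\le\log B$. Let $d,n,m\to\infty$, and then let $\varepsilon\to0$. ∎

## F Proof of Proposition 4.1

By data processing, $K([d])\le\mathrm{KL}(Q\|P)\le K_0$. Suppose $S$ contains $k\ge1$ of the $t$ given columns, and let $\bar\psi$ be the average of their functions $\psi_i$. Then $M_S\bar\psi=Q\bar\psi=K_0$.

Hoeffding's lemma, applied conditionally on $U$, gives
$$Pe^{\bar\psi}\le\mathbb E_P[\omega(U)]\,e^{R^2/(8k)}=e^{R^2/(8k)}.$$
The variational formula for KL divergence now yields
$$K(S)\ge M_S\bar\psi-\log Pe^{\bar\psi}\ge K_0-\frac{R^2}{8k}.$$
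So $\Delta_j\le R^2/(8k)$ when $k\ge1$ of these columns precede $j$, and $\Delta_j\le K_0$ when none does. The number $k$ is uniform on $\{0,\dots,t\}$. Averaging proves the claim. ∎

## G Proof of the Upper Bound in Theorem 5.1

Let $\|\cdot\|$ be the $L_2(Q)$ norm. For functions of the features, it is known in task $j$. Define
$$\Gamma(h,h')=Q(h^2-h'^2)-2\,\hat\theta_j\big(Z_j(h-h')\big).$$
The pairs $(h,h')$ and $(h',h)$ use the same cells, so $\Gamma$ is antisymmetric.

On each cell, $n_A\le2D+1$ and we may take $\ell_A=|h-h'|$. Lemma A.1 gives
$$\big|\Gamma(h,h')-\epsilon_Q(h)+\epsilon_Q(h')\big|\le\sqrt{2(2D+1)\varphi_j}\,\|h-h'\|\le(2D+1)\varphi_j+\tfrac12\|h-h'\|^2 .\tag{5}$$

For a distribution $\alpha$ on $\mathcal C_j$, let $h_\alpha=\mathbb E_{h\sim\alpha}h$ and $\mathrm{Var}(\alpha)=\mathbb E_{h\sim\alpha}\|h-h_\alpha\|^2$. Put
$$F(\alpha,h')=\mathbb E_{h\sim\alpha}\Big[\Gamma(h,h')+\tfrac12\|h-h'\|^2\Big]-\mathrm{Var}(\alpha).$$
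This function is continuous and convex in $\alpha$, because the variance is concave. Moreover, $\mathbb E_{h'\sim\alpha}F(\alpha,h')=0$. Indeed, the $\Gamma$ term vanishes by antisymmetry, and $\mathbb E\|h-h'\|^2=2\,\mathrm{Var}(\alpha)$ for independent draws from $\alpha$.

By the minimax theorem,
$$\min_\alpha\max_{h'}F(\alpha,h')=\max_{\alpha'}\min_\alpha\mathbb E_{h'\sim\alpha'}F(\alpha,h')\le0 .$$
Let $\alpha$ attain the minimum, and set $\bar h_j=h_\alpha$. This uses only $P$ and $Q_{-j}$.

For squared loss, $\epsilon_Q(h_\alpha)=\mathbb E_{h\sim\alpha}\epsilon_Q(h)-\mathrm{Var}(\alpha)$. By (5), every $h'\in\mathcal C_j$ satisfies
$$\epsilon_Q(\bar h_j)-\epsilon_Q(h')\le F(\alpha,h')+(2D+1)\varphi_j\le(2D+1)\varphi_j .$$
Summing over $j$ and using $\sum_j\varphi_j\le\mathrm{KL}(Q\|P)$ completes the proof. ∎
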